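# Smooth approximation of pseudomonotone operators and equilibrium problems in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that every continuous pseudomonotone operator on a compact convex subset of $\mathbb R^n$ is a uniform limit of strongly pseudomonotone polynomial operators. We also prove that every jointly continuous pseudomonotone equilibrium bifunction on such a set, convex in its second argument, is a uniform limit of bifunctions of the same kind which are in addition undermonotone. In this setting, therefore, the problems covered by the proximal point method of Iusem and Sosa are dense among all pseudomonotone ones.

**Keywords:** Equilibrium Problems, Pseudomonotone Operators, Smooth Approximation, Proximal Point Method.

**Mathematics Subject Classification (2020):** 47H05, 90C33, 41A29.

## 1 Introduction

Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $f:K\times K\to\mathbb R$ satisfy

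P1: $f(x,x)=0$ for all $x\in K$,

P2′: $f$ is continuous on $K\times K$,

P3: $f(x,\cdot)$ is convex for all $x\in K$,

P4\*: $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity).

The equilibrium problem EP$(f,K)$ asks for $x^*\in K$ with $f(x^*,\cdot)\ge0$ on $K$. Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$. The operator $F$ is *pseudomonotone* if this $f$ satisfies P4\*. It is *strongly pseudomonotone* if, for some $\gamma>0$, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge\gamma|y-x|^2$.

Iusem and Sosa [9] extended the proximal point method to pseudomonotone equilibrium problems. To make its subproblems uniquely solvable, they assumed *undermonotonicity*:

P4•: there is $\theta\ge0$ with $f(x,y)+f(y,x)\le\theta|x-y|^2$ for all $x,y\in K$.

For an operator this is a one-sided Lipschitz condition. Other parts of the theory also need regularity: the classical extragradient method needs a Lipschitz constant, and the first order tests for pseudomonotonicity [5], [11] need derivatives.

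How much of the pseudomonotone class do such hypotheses reach? Monotone operators can be regularized by convolution or by the Yosida approximation. The pseudomonotone class, however, is stable neither under averages nor under addition of the identity. So there might be continuous pseudomonotone problems far from all regular ones.

We show that there are none. Every continuous pseudomonotone $F:K\to\mathbb R^n$ is a uniform limit of strongly pseudomonotone polynomial operators (Theorem 2). Every $f$ satisfying P1, P2′, P3 and P4\* is a uniform limit of bifunctions which satisfy these conditions and also P4• (Theorem 3).

The closest earlier results known to us are of two kinds. Kannai [10] and Mas-Colell [13] approximated convex preference orders by smooth ones. They work with level sets, which a pseudomonotone operator in dimension $n\ge3$ generally lacks. In the Heisenberg group, intrinsic Lipschitz graphs were smoothed in codimension one by Citti, Manfredini, Pinamonti and Serra Cassano [2], and in higher codimension by Vittone [15], who allows the Lipschitz constant to increase. We will represent pseudomonotone operators by such graphs, of higher codimension, but an increase of the constant can destroy pseudomonotonicity.

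The proof has two main ingredients. In Section 3 we patch nearby smooth operators along wrinkled hypersurfaces, on which a large amount of convexity can be added at almost no cost elsewhere. In Section 4 we use induction on the dimension to select an extremal class of counterexamples, and then deform its members so as to contradict extremality. Section 5 returns to equilibrium problems.

## 2 Preliminary results

In Sections 2–4 constants may depend on the integer $m$, smooth means $C^\infty$, and $B_\rho$ is the open ball of radius $\rho$ about $0\in\mathbb R^{m+1}$. Points of $J=\mathbb R^m\times\mathbb R\times\mathbb R^m$ are written $j=(x,t,p)$, and $j$ lies *over* its base point $z=(x,t)$. A *field* is a continuous map $p$ from a nonempty open subset of $\mathbb R^{m+1}$ to $\mathbb R^m$, identified with its graph in $J$. It is *entire* if its domain is $\mathbb R^{m+1}$.

For $j,j'\in J$ put $\Delta=(\Delta x,\Delta p)=(x'-x,p'-p)$ and
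$$a(j,j')=t'-t-p\cdot\Delta x,\qquad D=a(j,j')-\tfrac12\Delta x\cdot\Delta p .$$
For $c\in[0,1]$, a set $\Gamma\subset J$ is *$c$-positive* if all its pairs satisfy
$$\max\{a(j,j'),a(j',j)\}=|D|+\tfrac12\Delta x\cdot\Delta p\ \ge\ c|\Delta|^2. \tag{1}$$
For a field, $0$-positivity is quasimonotonicity of the operator $(p,-1)$. The letter $c$ will henceforth denote a number in $(0,1]$.

A *characteristic* of $p$ in the direction $e\in\mathbb R^m$ is a curve $(x_0+se,t(s))$ with $t'=p\cdot e$. For a smooth field $q$, it satisfies $t''=E(q)(e,e)$, where
$$E(q)=\operatorname{sym}\partial_xq+\tfrac12\partial_t(q\otimes q). \tag{2}$$
If $E(q)$ is positive definite on a convex domain, then $q$ is $0$-positive. Indeed, along a segment with direction $h\ne0$, the function $(q,-1)\cdot h$ has positive derivative at each of its zeros.

A smooth field is *$\mu$-tame* if $E(q)\ge\mu I$ and $\mu|q(x,t')-q(x,t)|^2\le|t'-t|$ throughout its domain. We say that $p$ is a *limit* of fields of some kind if, on each compact subset of its domain, it is a uniform limit of such fields defined near that subset. It is *approximable* if it is a limit of smooth fields with $E>0$.

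The *chart* $(j_0,r)$, with $r>0$, is the system of coordinates
$$(\xi,\tau,\pi)\mapsto(x_0+r\xi,\ t_0+rp_0\cdot\xi+r^2\tau,\ p_0+r\pi).$$
Passing to a chart preserves $c$-positivity, $E$ and tameness. We write $B_\rho(j_0,r)$ for the set of base points with $(\xi,\tau)\in B_\rho$. A *blow-up* of a field $\Gamma$ at $j\in\Gamma$ is a locally uniform limit of its expressions in charts $(j_k,r_k)$, with $j_k\in\Gamma$, $j_k\to j$ and $r_k\to0$. Let $\mathcal C_c$ be the set of entire $c$-positive fields with $p(0)=0$.

**Proposition 1.** *Let $\Gamma$ be $c$-positive.*

i) *Its pairs satisfy $|\Delta p|\le C(c)\,(|\Delta x|+|a(j,j')|^{1/2})$. In particular, $\mathcal C_c$ is compact for locally uniform convergence.*

ii) *If $\Gamma$ is the image of a nonempty open subset of $\mathbb R^{m+1}$ under a continuous injection, then it is a field. This field is entire if $\Gamma$ is closed, and it is smooth and $c$-tame if $\Gamma$ is a smooth submanifold.*

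iii) *There is $\beta=\beta(c)\in(0,1)$ with the following property. If $\Gamma$ is a field, $K$ is a compact subset of its domain and $r>0$, there are finitely many $j_i\in\Gamma$ over $K$ such that the sets $B_1(j_i,r)$ cover $K$ and the sets $B_\beta(j_i,r)$ are disjoint. The number of sets $B_\rho(j_k,r)$ meeting a given $B_\rho(j_i,r)$, and the coefficients of the corresponding changes of chart, are bounded in terms of $c$ and $\rho$.*

*Proof.* i) Since $a(j,j')+a(j',j)=\Delta x\cdot\Delta p$, (1) gives $c|\Delta p|^2\le|a(j,j')|+|\Delta x||\Delta p|$. Compactness follows from the Arzelà–Ascoli theorem.

ii) By (i), $\Gamma$ is a continuous graph, bounded over bounded sets. Its domain is open by invariance of domain, and closed if $\Gamma$ is closed.

If a smooth curve $\gamma$ in $\Gamma$ has velocity $(0,0,\pi)$ at $0$, the base points of $\gamma(s)$ and $\gamma(-s)$ differ by $O(s^3)$, so $\pi=0$ by (i). Hence a smooth submanifold is a smooth field. Tameness follows by applying (1) to pairs with $\Delta x=0$, and to pairs with $a(j,j')=0$ and $j'\to j$.

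iii) Suppose that $j,j'\in\Gamma$ and that $B_\rho(j,r)$ meets $B_\rho(j',r)$. In the chart $(j,r)$ we have $|x'|\le2\rho$ and $|t'|\le2\rho+\rho|p'|$. By (i), $|j'|$ is then bounded by a function of $c$ and $\rho$ which tends to $0$ with $\rho$. For small $\beta$, take a maximal disjoint family of sets $B_\beta(j_i,r)$ and compare volumes. ∎

We will use the following consequence of degree theory without comment. If continuous injections of an open subset of $\mathbb R^{m+1}$ into $J$ converge locally uniformly to a continuous injection, and all the images are fields, then these fields converge uniformly on compact subsets of the domain of the limit.

A symplectic matrix $L$ acts on $J$ by acting on $(x,p)$ and fixing $t-\frac12x\cdot p$. This action preserves $D$ and takes charts to charts. Hence the expression of $\Gamma\in L\mathcal C_c$ in a chart centered on $\Gamma$, and every blow-up of $\Gamma$, again belong to $L\mathcal C_c$.

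Let $Q_L$ be the quadratic form which assigns to $v\in\mathbb R^{2m}$ the product $\xi\cdot\pi$, where $(\xi,\pi)=Lv$. If $Q_L\ge Q_I$, then $L\mathcal C_c\subset\mathcal C_{c'}$ for some $c'>0$ depending on $c$ and $\|L\|$. For symmetric $P,R$ define
$$T_P(x,p)=(x+Pp,\,p),\qquad S_R(x,p)=(x,\,p+Rx),\qquad L_\varepsilon=S_{\varepsilon I}T_{\varepsilon I}.$$
These are the shears of Minty's theory [14]. For $\varepsilon>0$ the form $Q_{L_\varepsilon}-Q_I$ is positive definite, so $L_\varepsilon$ maps $0$-positive sets to $\mu_\varepsilon$-positive ones, for some $\mu_\varepsilon>0$. The Legendre involution $\ell(x,t,p)=(p,\,p\cdot x-t,\,x)$ changes the sign of $D$, preserves $\mathcal C_c$, and satisfies $\ell T_P\ell=S_P$.

**Proposition 2.** *Let $\Gamma\in\mathcal C_c$ be approximable. Then $L_\varepsilon\Gamma$ is a limit of $\mu_\varepsilon$-tame fields. If $L=\ell$, or $L$ is symplectic with $Q_L\ge Q_I$, then $L\Gamma$ is approximable.*

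*Proof.* A smooth field $q$ with $E(q)>0$ on a ball is $0$-positive, and so is the set $Lq$. By Proposition 1(ii), $L_\varepsilon Lq$ is a $\mu_\varepsilon$-tame field. Thus $L_\varepsilon L\Gamma$ is a limit of such fields. Take $L=I$ for the first assertion, and let $\varepsilon\to0$ for the second. ∎

We also need nonlinear transformations. Put $X_i=\partial_{x_i}+p_i\partial_t$ and $Y_i=\partial_{p_i}$. The vectors $\xi\cdot X+\pi\cdot Y$, called *horizontal*, form the kernel of $dt-p\cdot dx$. A Hamiltonian $H\in C_c^\infty(J)$ generates the flow $\Psi_s$ of
$$\dot x=-YH,\qquad\dot p=XH,\qquad\dot t=H-p\cdot YH .$$
This flow multiplies $dt-p\cdot dx$ by a factor $\lambda>0$ with $\dot\lambda=H_t\lambda$. A Hamiltonian given in a chart $(j_0,r)$ is multiplied by $r^2$ when we return to the original coordinates. This preserves its flow and its second derivatives along $X$ and $Y$.

A *contact map* is a composition of maps $\Psi_s$. Its derivative on horizontal vectors, written in the coordinates $(\xi,\pi)$, is $d\Psi(j)=\sqrt\lambda\,[\Psi](j)$ with $[\Psi](j)$ symplectic. Let $(\xi,\pi)=[\Psi_s](j)v$. Linearizing the flow and using $Y_kX_i-X_iY_k=\delta_{ik}\partial_t$, we get
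$$\frac d{ds}(\xi\cdot\pi)=\sum_{i,k}\big(\xi_i\xi_kX_iX_kH-\pi_i\pi_kY_iY_kH\big)(\Psi_s(j)). \tag{3}$$
The commutator term $H_t\,\xi\cdot\pi$ is cancelled by the derivative of $1/\lambda$.

**Proposition 3.** *There is $\omega=\omega(c)\in(0,1]$ such that a contact map with $\|d\Psi-I\|\le\omega$ on $J$ takes each entire $c$-positive field $\Gamma$ to an entire $(c/2)$-positive field. If moreover $\Gamma\in L\mathcal C_{c'}$, the blow-ups of $\Psi(\Gamma)$ at $\Psi(j)$ belong to $[\Psi](j)L\mathcal C_{c'}$.*

*Proof.* Put $d^2=|\Delta|^2+|D|$. Two points can be joined by a horizontal curve whose $(x,p)$-projection, a segment followed by a circle, has length $O(d)$. Along every horizontal curve,
$$\Delta=\int(\dot x,\dot p),\qquad D=\tfrac12\int\big((p-p_0)\cdot\dot x-(x-x_0)\cdot\dot p\big).$$
So $\Psi$ changes $\Delta$ by $O(\omega d)$ and $D$ by $O(\omega d^2)$. For pairs satisfying (1),
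$$|D|+\tfrac12\Delta x\cdot\Delta p-\tfrac c2|\Delta|^2\ge\max\{\tfrac c2|\Delta|^2,\ |D|-|\Delta|^2\}\ge\tfrac c5d^2 .$$
Together with Proposition 1(ii), this proves the first assertion.

The same integrals show that $\Psi$, read in the charts $(j_k,r_k)$ and $(\Psi(j_k),r_k)$, converges locally uniformly to $[\Psi](j)$ composed with a dilation. This proves the second assertion. ∎

We close with three known results.

**Proposition 4.**

i) *Let $p$ be an entire field satisfying the inequality of Proposition 1(i). For almost every $z$, its expression in the chart $((z,p(z)),r)$ converges locally uniformly, as $r\to0$, to a linear field $\Gamma_M=\{\pi=M\xi\}$.*

ii) *Let $A$ be a polyhedron of positive codimension in a manifold, and prescribe near $A$ a smooth section of the bundle of $2$-jets of functions. There are a diffeomorphism $h$, arbitrarily $C^0$-close to the identity, and a smooth function near $h(A)$ whose $2$-jet is arbitrarily close to that section.*

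iii) *Let $Z\subset\mathbb R^d$ be closed, and let $V$ be a continuous vector field of at most linear growth. If $\nu\cdot V(z)\le0$ for every $z\in Z$ and every proximal normal $\nu$ to $Z$ at $z$, then each point of $Z$ is the origin of an integral curve of $V$ which stays in $Z$ for all positive times.*

*Proof.* Item (i) is Vittone's Rademacher theorem for intrinsic Lipschitz graphs [15, Theorem 1.1]. Here $J$ is the Heisenberg group with product $(x+x',t+t'+p\cdot x',p+p')$, split into the subgroups $\{p=0\}$ and $\{z=0\}$. Item (ii) is the holonomic approximation theorem [6, Theorem 3.1.1]. Item (iii) is the weak invariance theorem [3, Section 4.2]. ∎

## 3 Patching of smooth fields

A cutoff between two fields produces an error in $E$ which is bounded but not small. The following construction will absorb it.

**Proposition 5.** *Let $\varepsilon>0$ and $A=\{\rho_1<|z|<\rho_2\}\subset\mathbb R^{m+1}$, with $0<\rho_1<\rho_2$. There are smooth functions $\zeta,\chi$ with values in $[0,1]$, and a smooth function $\varphi$, such that*

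i) *$\zeta=1$ on $B_{\rho_1}$, $\operatorname{supp}\zeta\subset B_{\rho_2}$, and $\chi=1$ on the closure of $\{0<\zeta<1\}$;*

ii) *$\chi$ and $\varphi$ have compact support in $A$, and $\|\varphi\|_{C^{1,1/2}}<\varepsilon$;*

iii) *$\nabla^2\varphi\ge-\varepsilon I$ everywhere, and $\nabla^2\varphi\ge I/\varepsilon$ on $\operatorname{supp}\chi$.*

*Proof.* Apply Proposition 4(ii) on the torus $\mathbb R^{m+1}/\mathbb Z^{m+1}$ to the faces of the unit cube, prescribing value $0$, gradient $0$ and Hessian $2I$. Extending and lifting, we obtain a smooth periodic $\psi$ and a closed set $W$ such that $\nabla^2\psi>I$ on $W$ and the components of the complement of $W$ have diameters less than some $d_0$. Fix $w>0$ with $w(1+\|\nabla^2\psi\|_\infty)<\varepsilon$.

We construct functions $\varphi_k\in C_c^\infty(A)$ and compact sets $W_k\subset A$ such that $W_k$ meets every path joining the two boundary spheres, and
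$$\|\varphi_k\|_{C^{1,1/2}}<\varepsilon,\qquad\nabla^2\varphi_k>-\varepsilon I,\qquad\nabla^2\varphi_k>(k-1)wI\ \text{ on }W_k .$$
Start with $\varphi_0=0$ and an intermediate sphere $W_0$. Given $\varphi_k$, take a cutoff $b$, equal to $1$ near $W_k$ and supported in the part of $A$ where $\nabla^2\varphi_k>(k-1)wI$. For small $\delta>0$ put
$$\varphi_{k+1}=\varphi_k+w\delta^2b\,\psi(\cdot/\delta),\qquad W_{k+1}=\{z\in\delta W:\operatorname{dist}(z,W_k)\le\delta d_0\}.$$
The added term has $C^{1,1/2}$ norm $O(\delta^{1/2})$ and Hessian $wb\nabla^2\psi(\cdot/\delta)+O(\delta)$. On its support $\nabla^2\varphi_k>-wI$, so all three inequalities hold for $k+1$. A path joining the spheres meets $W_k$, and must meet $\delta W$ within distance $\delta d_0$ of that point. Hence it meets $W_{k+1}$.

Take $\varphi=\varphi_k$ with $(k-1)w>1/\varepsilon$. Let $\zeta$ be a mollification, at a small scale, of the indicator of the component of the complement of $W_k$ containing $B_{\rho_1}$. Let $\chi$ be a suitable cutoff near $W_k$. ∎

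**Proposition 6.** *Given $c,\mu\in(0,1]$, there are $\eta,\mu'\in(0,1]$ such that the following holds for every $c$-positive field $p$.*

i) *Let $K$ be a compact subset of its domain. If each blow-up of $p$ over $K$ is within $\eta$, on $B_3$, of a $\mu$-tame field, then $p$ is a uniform limit on $K$ of $\mu'$-tame fields defined near $K$.*

ii) *Suppose that $p$ is entire and meets the unit ball of $J$. Let $q_0,q_1$ be $\mu$-tame and within $\eta$ of $p$ on the annulus $\{k<|z|<k+1\}$, where $k\in\{1,3\}$. Then there is a smooth field on this annulus, with $E>0$ and within $1$ of $p$, which equals $q_1$ near the inner sphere and $q_0$ near the outer one.*

*Proof.* Fix a smooth probability density $\kappa$ supported in $(-1,1)$, and write $q^\sigma(x,t)=\int q(x,t+\sigma^2s)\kappa(s)\,ds$. If $q$ is $\mu$-tame, then
$$|q^\sigma-q|\le C\sigma,\qquad\sigma|\partial_tq^\sigma|+|\partial_\sigma q^\sigma|\le C,\qquad E(q^\sigma)\ge-CI, \tag{4}$$
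with $C=C(\mu)$. For the derivative bounds, subtract the value of $q$ at the point considered and differentiate the kernel. The last bound is a commutator estimate as in [4]. By (2),
$$E(q^\sigma)=E(q)^\sigma-\tfrac12\partial_t\big[(q\otimes q)^\sigma-q^\sigma\otimes q^\sigma\big].$$
The bracket is unchanged when a constant is subtracted from $q$, so the same procedure bounds its derivative.

i) By compactness, for small $r$ the field $p$ is within $2\eta$ of a $\mu$-tame field on $B_3$ in every chart $(j,r)$ centered on its graph over $K$. Take the points $j_i$ of Proposition 1(iii) and corresponding tame fields $q_i$.

Apply Proposition 5 to the annulus $\{3/2<|z|<2\}$, with $\varepsilon$ to be fixed below. Let $\zeta_i,\chi_i,\varphi_i$ be the copies of the resulting functions in the chart $(j_i,r)$, where $\varphi_i$ carries a factor $r^2$ in the original coordinates. Set
$$\alpha_i=\zeta_i\prod_{k<i}(1-\zeta_k),\qquad\chi=1-\prod_i(1-\chi_i),\qquad\varphi=\sum_i\varphi_i .$$
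We compute in any one of these charts, where only boundedly many terms occur. On $\bigcup_iB_{3/2}(j_i,r)$ we have $\sum\alpha_i=1$, and there we define
$$q(z)=\sum_i\alpha_i(z)\,q_i^{\sigma}(z),\qquad\sigma=\eta\chi(z).$$
Outside $\operatorname{supp}\chi$, the field $q$ coincides locally with some $q_i$, so $E(q)\ge\mu I$. At a general point, for $|e|=1$ and $h=(e,q\cdot e)$,
$$\begin{aligned}E(q)(e,e)={}&\sum_i\alpha_i\Big[E(q_i^\sigma)(e,e)+\big((q-q_i^\sigma)\cdot e\big)\big(\partial_tq_i^\sigma\cdot e\big)\Big]\\&+\sum_i(\partial_h\alpha_i)\,(q_i^\sigma-q)\cdot e+\eta\,(\partial_h\chi)\sum_i\alpha_i\,\partial_\sigma q_i^\sigma\cdot e,\end{aligned}$$
where $\sigma$ is frozen inside the square bracket.

We have $|q-q_i^\sigma|\le4\eta$ on $\operatorname{supp}\alpha_i$. Moreover, either only one $\alpha_i$ is nonzero, or $\sigma=\eta$. By (4), the first line is therefore at least $-C_1$, with $C_1=C_1(\mu)$ independent of $\varepsilon$. The second line is $O(\eta)$, with a constant depending on $c,\mu,\varepsilon$. We will choose $\eta$ after $\varepsilon$, so that $E(q)\ge-(C_1+1)I$.

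For small $\varepsilon$ we have $|\varphi|,|\varphi_t|<1/2$. Then $(x,t)\mapsto(x,t+\varphi)$ is a diffeomorphism, and the formula
$$\tilde q(x,t+\varphi(x,t))=q+\partial_x\varphi+\varphi_tq$$
defines a smooth field on $\bigcup_iB_1(j_i,r)$. The diffeomorphism takes characteristics of $q$ to characteristics of $\tilde q$. Hence, at corresponding points,
$$E(\tilde q)(e,e)=(1+\varphi_t)E(q)(e,e)+\nabla^2\varphi(h,h).$$
In each relevant chart $1\le|h|\le C(c,\mu)$. So the last term is at least $-C\varepsilon$ everywhere, and at least $1/\varepsilon-C\varepsilon$ on $\operatorname{supp}\chi$. Fixing first $\varepsilon$ and then $\eta$ small enough, we obtain $E(\tilde q)\ge\mu I/4$ and $|\tilde q-p|\le1$. In the original coordinates, $|\tilde q-p|\le r$.

It remains to bound vertical differences in a chart. For $|\Delta t|\le1/2$, (4) gives $|\Delta q|\le(\mu^{-1/2}+O(\eta))|\Delta t|^{1/2}$. The bound on $\|\varphi\|_{C^{1,1/2}}$ then gives $|\Delta\tilde q|\le C(c,\mu)|\Delta t|^{1/2}$ for $|\Delta t|\le1/4$. For larger $|\Delta t|$ this follows from $|\tilde q-p|\le1$ and (1). Thus $\tilde q$ is $\mu'$-tame with $\mu'$ independent of $r$, and we let $r\to0$.

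ii) Apply Proposition 5 to the middle third of the annulus, and repeat the construction with $\alpha_1=\zeta$ and $\alpha_0=1-\zeta$. Nothing is modified near the boundary spheres. ∎

## 4 A smoothing theorem for positive fields

Let $\mathcal S$ be the set of symplectic matrices for which $Q_L-Q_I$ is positive definite. These are the strictly monotone matrices of [12]. On $\mathcal S$ define
$$\Theta(L)=\log\det(Q_L-Q_I).$$
If $L^{(1)},L^{(2)}$ are the two block rows of $L$, the matrices $A_i=L^{(i)}(Q_L-Q_I)^{-1}(L^{(i)})^{T}$ are positive definite. Put
$$\mathcal L_LH=\sum_{i,k}\big((A_1)_{ik}X_iX_kH-(A_2)_{ik}Y_iY_kH\big).$$
By (3), as long as $L(s)=[\Psi_s](j)L$ stays in $\mathcal S$,
$$\frac d{ds}\Theta(L(s))=(\mathcal L_{L(s)}H)(\Psi_s(j)). \tag{5}$$

The next proposition allows us to increase $\Theta$ along a field everywhere outside a prescribed open set. Its proof adapts Bony's propagation argument [1].

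**Proposition 7.** *Let $\Gamma$ be an entire $c$-positive field, $L\in\mathcal S$, and $O\subset J$ an open set meeting $\Gamma$. Call $H\in C_c^\infty(J)$ a barrier if $\mathcal L_{L'}H(j)\ge0$ for all $L'$ in a neighborhood of $L$ and all $j$ in a neighborhood of $\Gamma\setminus O$. For each compact subset of $\Gamma\setminus O$ there is a barrier with $\mathcal L_LH>1$ on that subset.*

*Proof.* Let $Z$ be the closed set of points of $\Gamma\setminus O$ at which $\mathcal L_LH=0$ for every barrier $H$. Barriers form a convex cone, so it suffices to show that $Z$ is empty. We identify $Z$ with its base projection.

*(a) If $g$ is a smooth function of $z$, $z_0\in Z$, and $g\le g(z_0)=0$ on $Z$ near $z_0$, then $\mathcal L_Lg\le0$ at the point $j_0\in\Gamma$ over $z_0$.*

Suppose not. Subtracting a small multiple of $|z-z_0|^2$, we may assume that the maximum is strict. Take a cutoff $b$ on $J$, equal to $1$ near $j_0$, with support so small that on it $\mathcal L_{L'}g>0$ for $L'$ near $L$, and $g<0$ on $Z\setminus\{z_0\}$. Let $\gamma$ be smooth and convex, vanishing on $(-\infty,0]$, with $\gamma'>0$ on $(0,\infty)$.

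For small $\delta>0$, the function $H_1=b\,\gamma(g+\delta)$ vanishes near every point of $Z$ outside the interior of $\{b=1\}$. Since $Yg=0$, the chain rule gives $\mathcal L_{L'}H_1\ge0$ on an open neighborhood $U$ of $Z$, with strict inequality at $j_0$.

The set $(\Gamma\cap\operatorname{supp}H_1)\setminus(O\cup U)$ is compact and misses $Z$, so some barrier $H_0$ has $\mathcal L_LH_0>0$ on it. For large $k$, $H_1+kH_0$ is a barrier, which contradicts $j_0\in Z$.

*(b) From each point of $Z$, in each direction, there starts a characteristic contained in $Z$.*

Applying (a) to $g+kg^2$ with $k\to\infty$ shows that $Xg(j_0)=0$. Thus proximal normals to $Z$ are orthogonal to all the vectors $(e,p\cdot e)$, and Proposition 4(iii) applies.

*(c) Let $j_0\in\Gamma$ and $|e|=1$. A characteristic $(x_0+se,t(s))$ with $t(0)\ge t_0$ satisfies $t(s)\ge t_0+s\,p_0\cdot e+cs^2$ for $s\ge0$.*

Passing to a chart, assume $j_0=0$, and put $y(s)=t(s)/s-cs$. Then $\liminf_{s\downarrow0}y(s)\ge0$. Wherever $y<0$, (1) forces $st'-t\ge cs^2$, that is, $y'\ge0$. Hence $y\ge0$.

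*(d) If $(x,t)\in Z$ and $t'<t$, then $(x,t')\in Z$.*

Otherwise some $z_0\in Z$ is the upper endpoint of an open vertical segment which misses $Z$. Assume again that $j_0=0$. By (b), every point of $Z$ near $0$ is joined, by a characteristic in $Z$, to a point of the line $x=0$ near $0$. The latter point must have $t\ge0$. By (c), $g=c|x|^2-t$ is nonpositive on $Z$ near $0$. But $\mathcal L_Lg=2c\operatorname{tr}A_1>0$, contrary to (a).

Now the involution $\ell$ exchanges $X$ and $Y$. After changing the sign of $H$, it therefore preserves the form of $\mathcal L_L$, with $A_1$ and $A_2$ exchanged. So (d) also holds for $\ell Z\subset\ell\Gamma$.

Consequently, if $j_0\in Z$, then for every $k>0$ there is $j_k\in Z$ with
$$p_k=p_0,\qquad t_k-p_0\cdot x_k=t_0-p_0\cdot x_0+k .$$
By (b) and (c), for every $x$ the set $Z$ contains a point $(x,t)$ with $t\ge t_0+p_0\cdot(x-x_0)+k$. By (d), $Z=\Gamma$. This is impossible, since $O$ meets $\Gamma$. ∎

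**Theorem 1.** *Every $0$-positive field is approximable.*

*Proof.* It suffices to prove that all members of all the classes $\mathcal C_c$ are approximable. Indeed, $L_\varepsilon^{-1}\mathcal C_c\subset\mathcal C_{c/2}$ for small $\varepsilon=\varepsilon(c)$, so Proposition 2 then shows that
$$\text{every member of }\mathcal C_c\text{ is a limit of }\mu\text{-tame fields, for some }\mu=\mu(c)\in(0,1]. \tag{6}$$
By Proposition 6(i), every $c$-positive field is then approximable. Finally, a $0$-positive field $\Gamma$ is the limit of the $\mu_\varepsilon$-positive fields $L_\varepsilon\Gamma$.

We argue by induction on $m$. For $m=0$ everything, including (6), is trivial. Let $m\ge1$, and assume (6) in dimension $m-1$.

**Step 1. There is $\Lambda(c)$ such that $S_R\Gamma$ is approximable whenever $\Gamma\in\mathcal C_c$, $R\ge0$ and $\|R\|\ge\Lambda(c)$.**

Write $x=(s,y)$ and $p=(p_1,\bar p)$, with $s,p_1$ scalar. For $k\ge1$ consider the symplectic map
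$$N_k(s,y,p_1,\bar p)=(ks,\ y,\ ks+p_1/k,\ \bar p).$$
We have $Q_{N_k}=Q_I+k^2s^2$ and $|N_k\Delta|^2\le3k^2|\Delta s|^2+2|\Delta|^2$. Hence $N_k\mathcal C_c\subset\mathcal C_{c/6}$ for every $k$. The image of $p\in\mathcal C_c$ is the field
$$(s,y,t)\mapsto\big(s+k^{-1}p_1(z_k),\ \bar p(z_k)\big),\qquad z_k=(s/k,\ y,\ t-s^2/2).$$
As $k\to\infty$ it converges on $B_3$, uniformly over $\mathcal C_c$, to $(s,\bar p(0,y,t-s^2/2))$.

The slice $\bar p(0,\cdot,\cdot)$ is $c$-positive in dimension $m-1$, so by (6) it is a limit of $\mu$-tame fields $\bar q$. The fields $(s,\bar q(y,t-s^2/2))$ have $E=\operatorname{diag}(1,E(\bar q))$, and are $\mu$-tame as well.

For a large $k=k(c)$, every member of $N_k\mathcal C_c$ is therefore within $\eta(c/6,\mu)$ of a $\mu$-tame field on $B_3$. This class contains the blow-ups of its members, so they are all approximable by Proposition 6(i).

If $\|R\|\ge k^2$, we may rotate coordinates so that $R\ge k^2e_1\otimes e_1$. Then $Q_{S_RN_k^{-1}}\ge Q_I$, and Proposition 2 completes the step.

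**Step 2. An extremal class.**

Fix $c$, and call $L\in\mathcal S$ *bad* if some member of $L\mathcal C_c$ is not approximable. Since $L_\varepsilon\in\mathcal S$ and $L_\varepsilon\to I$, it suffices to show that no matrix is bad. Suppose the contrary.

The lower right block $g$ of any $L\in\mathcal S$ is invertible, because $g\pi=0$ implies $Q_L(0,\pi)=0=Q_I(0,\pi)$. Block elimination gives
$$L=\operatorname{diag}(g^{-T},g)\,T_PS_R,\qquad(Q_L-Q_I)(\xi,\pi)=R\xi\cdot\xi+P(\pi+R\xi)\cdot(\pi+R\xi),$$
with $P,R$ symmetric. Thus $P,R>0$ and $\Theta(L)=\log(\det P\det R)$. By Proposition 2, the diagonal factor does not affect badness.

The bad pairs $(P,R)$ form a bounded set. First, $\|R\|<\Lambda(c)$ by Step 1 and Proposition 2. Hence $S_R\mathcal C_c\subset\mathcal C_{c'}$ with $c'=c'(c)$. Since $T_P=\ell S_P\ell$, the same results give $\|P\|<\Lambda(c')$.

Let $\Theta_0$ be the supremum of $\Theta$ over the bad matrices. It is finite, and a maximizing sequence of pairs has a limit point with $\det P\det R=e^{\Theta_0}>0$. From now on, $L=T_PS_R$ denotes the corresponding matrix. Thus $L\in\mathcal S$, $\Theta(L)=\Theta_0$, and $L$ is a limit of bad matrices. We will show that no matrix near $L$ is bad.

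Fix a compact neighborhood $\mathcal N\subset\mathcal S$ of $L$, and $c_1$ such that $L'\mathcal C_c\subset\mathcal C_{c_1}$ for all $L'\in\mathcal N$. Call a contact map *small* if $\|d\Psi-I\|\le\omega(c_1)/3$ on $J$, so that Proposition 3 applies to a composition of two small maps.

Put $\mathcal N_\delta=\{L''\in\mathcal N:\Theta(L'')\ge\Theta_0+\delta\}$. Given $\delta>0$, for small $\varepsilon$ the set $L_\varepsilon^{-1}\mathcal N_\delta$ lies in $\mathcal S$ and contains no bad matrix. Propositions 2 and 6(i) then give $\mu(\delta)\in(0,c_1/2]$ with the following property.

(∗) *If all blow-ups of a $(c_1/2)$-positive field over a compact set belong to $\mathcal N_\delta\,\mathcal C_c$, then the field is a uniform limit on that set of $\mu(\delta)$-tame fields.*

**Step 3. Deformations near linear fields.**

We claim that there are $\rho\ge5$, $\delta>0$, $\eta_0\in(0,1/2)$ and a neighborhood $\mathcal U\subset\mathcal N$ of $L$ with the following property. For each $c_1$-positive linear field $\Gamma_M$ there is a small contact map $\Psi_M$, which moves points by less than $1/4$ and is the identity outside a compact subset of $\{|z|<\rho\}$, such that:

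(A) Let $L'\in\mathcal U$, and let $j$ lie over $B_\rho$ with $|p-Mx|\le\eta_0$. Put $L''=[\Psi_M](j)L'$, and let $z''$ be the base point of $\Psi_M(j)$. Then $L''\in\mathcal N$. Moreover, $\Theta(L'')\ge\Theta(L')$ if $|z''|\ge1$, and $L''\in\mathcal N_\delta$ if $1\le|z''|\le4$.

(B) If an entire $c_1$-positive field is within $\eta_0$ of $\Gamma_M$ on $B_\rho$, then its image under $\Psi_M$ is within $\eta$ of $\Psi_M(\Gamma_M)$ on $B_2$. Here $\eta=\eta(c_1/2,\mu(\delta))$ is given by Proposition 6.

For a single $M$, apply Proposition 7 with $O=\{|z|<1/2\}$ and with the part of $\Gamma_M$ over $\{1/2\le|z|\le5\}$ as the compact subset. Let $\Psi_M$ be the flow of the barrier at a small time $s$.

If $s$, $\eta_0$ and $\mathcal U$ are small, the right side of (5) is nonnegative along the trajectories in (A) which end at $|z''|\ge1$. It is at least $1$ along those which end at $1\le|z''|\le4$. Shrinking $\mathcal U$ so that $\Theta\ge\Theta_0-s/2$ on it, we obtain (A) with $\delta=s/2$.

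After halving $\eta_0$, the same map serves all nearby $M$. The matrices $M$ form a compact set, so finitely many maps suffice and the constants can be chosen uniformly. With $\delta$ now fixed, (B) follows by decreasing $\eta_0$, because these maps are Lipschitz and the fields $\Psi_M(\Gamma_M)$ are equicontinuous.

**Step 4. Holes.**

Let $\beta=\beta(c_1)$ and $\Gamma\in L\mathcal C_c$. By Proposition 4(i), there is a chart $(j_*,r_*)$ with $B_{\rho+1}(j_*,r_*)\subset B_\beta$ in which $\Gamma$ is at distance less than $\eta_0/2$, on $\overline B_{\rho+1}$, from a linear field $\Gamma_M$. Being a blow-up of $\Gamma$, this linear field is $c_1$-positive. We call this chart a *hole*. Its *core* $O\subset J$ is the set given in it by $|z|<1/4$.

Proposition 7 provides a barrier $H$ for $\Gamma$ and $O$, with $\mathcal L_LH>1$ on the part of $\Gamma\setminus O$ over $\overline B_1$. For all fields $\Gamma'$ near $\Gamma$ and all $L'$ near $L$, the closeness to $\Gamma_M$ persists, and
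$$\mathcal L_{L'}H\ge0\ \text{ on }\Gamma'\setminus O,\qquad\mathcal L_{L'}H\ge1\ \text{ on the part of }\Gamma'\setminus O\text{ over }\overline B_1. \tag{7}$$
By compactness of $\mathcal C_c$, finitely many choices of hole, $M$ and $H$ serve all $\Gamma'\in L'\mathcal C_c$, for all $L'$ in a compact neighborhood $\mathcal U_1$ of $L$ contained in the interior of $\mathcal U$.

**Step 5. Construction of the approximation.**

Let $L'\in\mathcal U_1$ and $\Gamma\in L'\mathcal C_c$. Let $K\subset\mathbb R^{m+1}$ be compact, with closed $1$-neighborhood $K^+$. For small $r$, take the points $j_i$ of Proposition 1(iii) for $K^+$. In each chart $(j_i,r)$ the field $\Gamma$ belongs to $L'\mathcal C_c$, so Step 4 supplies a hole, a matrix $M_i$ and a Hamiltonian $H_i$. The balls $B_{\rho+1}$ of the different holes are disjoint.

Let $\Psi^1$ be the flow of $\sum H_i$ at time $w$. The $H_i$ come from a finite list and have bounded overlap. Hence, in each chart $(j_i,r)$, the derivatives of their sum on a given bounded set are bounded independently of $L',\Gamma,K,r$. By (5) and (7), we can fix $w>0$, independent of these data, such that:

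- $\Psi^1$ is small, and $[\Psi^1](j)L'\in\mathcal U$ for all $j$;
- in each hole, $\Psi^1(\Gamma)$ is within $\eta_0$ of $\Gamma_{M_i}$ on $B_\rho$, and the points of $\Gamma$ in the core move by less than $1/4$;
- $\Theta([\Psi^1](j)L')\ge\Theta(L')+w/2$ for every $j\in\Gamma$ over $K^+$ which lies in no core.

Assume now that $L'$ is so close to $L$ that $\Theta(L')\ge\Theta_0-w/4$. Let $\Psi^2$ act as $\Psi_{M_i}$ in the $i$-th hole and as the identity elsewhere. Put $\Psi=\Psi^2\Psi^1$ and $\tilde\Gamma=\Psi(\Gamma)$. This is an entire $(c_1/2)$-positive field, and it converges to $\Gamma$ on $K$ as $r\to0$.

The points of $\Gamma$ in a core are sent over the ball $B_1$ of the same hole. By (A) and the choice of $w$, for $j\in\Gamma$ and small $r$ the matrix $[\Psi](j)L'$ therefore belongs

- to $\mathcal N_\delta$, if $\Psi(j)$ lies over the annulus $\{1\le|z|\le4\}$ of a hole;
- to $\mathcal N_{w/4}$, if $\Psi(j)$ lies over $K$ but over none of the balls $B_1$ of the holes.

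Put $\delta'=\min\{\delta,w/4\}$. By Propositions 1(ii) and 3 and by (∗), we have three kinds of smooth pieces:

1. in each hole, the $(c_1/2)$-tame field $\Psi_{M_i}(\Gamma_{M_i})$, which is within $\eta$ of $\tilde\Gamma$ on $B_2$ by (B);
2. in each hole, $\mu(\delta)$-tame fields arbitrarily close to $\tilde\Gamma$ on $\{1\le|z|\le4\}$;
3. $\mu(\delta')$-tame fields arbitrarily close to $\tilde\Gamma$ on the union of these annuli with the part of $K$ outside the balls $B_1$.

By Proposition 6(ii), we patch the first and second pieces across $\{1<|z|<2\}$, and the second and third across $\{3<|z|<4\}$. The first patch uses only the constant $\mu(\delta)$, which was fixed before $\eta_0$. The second may need a much smaller tolerance, but both pieces involved are arbitrarily accurate.

The result is a smooth field near $K$ with $E>0$. It is within $r$ of $\tilde\Gamma$ on $K$, since the scale of each hole is less than $r$. Letting $r\to0$, we conclude that $\Gamma$ is approximable. Thus no $L'$ near $L$ is bad, contradicting Step 2. ∎

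## 5 Approximation of equilibrium problems

We now associate a field with a bifunction. The construction solves EP on small balls, a device used for minimization in [8]. An additional variable removes the zeros of the resulting operator.

**Proposition 8.** *Let $K,K'\subset\mathbb R^n$ be nonempty compact convex sets with $K\subset\operatorname{int}K'$, and let $f$ satisfy P1, P2′, P3 and P4\* on $K'$. For every $\varepsilon>0$ there is a polynomial map $G:\mathbb R^n\to\mathbb R^n$ such that, for all $x\in K$,*

i) *$\langle G'(x)h,h\rangle>0$ whenever $h\ne0$ and $\langle G(x),h\rangle=0$;*

ii) *$\langle G(x),y-x\rangle<f(x,y)+\varepsilon$ for all $y\in K'$;*

iii) *$\langle G(x),y-x\rangle<0$ whenever $y\in K$ and $f(y,x)\ge\varepsilon$.*

*Moreover, $G$ is strongly pseudomonotone on $K$.*

*Proof.* By Ky Fan's inequality [7], EP is solvable on every nonempty compact convex subset of $K'$. By Minty's lemma, the solution set $S$ of EP$(f,K')$ equals $\{x\in K':f(y,x)\le0\text{ for all }y\in K'\}$, so it is compact and convex. Translate so that $0\in S$.

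Choose $\rho>0$ such that the closed $2\rho$-neighborhood of $K$ lies in $\operatorname{int}K'$, and $f$ changes by less than $\varepsilon$ when one argument moves by at most $\rho$. Let $U$ be the open $\rho$-neighborhood of $K$.

For $x\in U$, let $u(x)$ be the projection of $x$ onto $S$ if $\operatorname{dist}(x,S)\le\rho$. Otherwise, let $u(x)$ be a solution of EP on the closed ball of radius $\rho$ about $x$. Put
$$v(x)=(x-u(x))/\rho,\qquad\sigma(x)=\sqrt{1-|v(x)|^2}.$$
If $u=u(x)\notin S$, then $u$ minimizes $f(u,\cdot)$ on the ball but not on $K'$. The optimality condition gives $|v(x)|=1$ and some $\lambda_x>0$ with
$$\lambda_x\langle v(x),y-u\rangle\le f(u,y)\qquad\text{for all }y\in K'. \tag{8}$$
In all cases $\langle v(x),y-u(x)\rangle\le0$ for $y\in S$, by (8) or by the projection inequality. In particular,
$$\langle v(x),x\rangle\ge\rho|v(x)|^2. \tag{9}$$

Take $w_i=(x_i,s_i)\in U\times\mathbb R$ for $i=1,2$. Put $\nu_i=(v(x_i),\sigma(x_i))$ and $\hat w_i=w_i-\rho\nu_i=(u_i,\hat s_i)$. The numbers $\langle\nu_1,\hat w_2-\hat w_1\rangle$ and $\langle\nu_2,\hat w_1-\hat w_2\rangle$ cannot both be positive:

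- if $u_1,u_2\notin S$, this follows from (8) and P4\*;
- if $u_1\notin S$ and $u_2\in S$, the first number is nonpositive, and the opposite case is symmetric;
- if $u_1,u_2\in S$, positivity of both would require $\hat s_2>\hat s_1$ and $\hat s_1>\hat s_2$.

Since $|\nu_i|=1$, it follows that
$$\min\{\langle\nu_1,w_2-w_1\rangle,\ \langle\nu_2,w_1-w_2\rangle\}\le-\tfrac\rho2|\nu_1-\nu_2|^2. \tag{10}$$
Taking $s_1=s_2$ shows that $v$ is continuous.

For $x\in U$ and $t>0$ define
$$d(x,t)=\langle v(x),x\rangle+\sigma(x)/t,\qquad p(tx,t)=v(x)/d(x,t).$$
By (9), $d>0$, so $p$ is a field on an open cone of $\mathbb R^{n+1}$. Let $j_i$ be its point over $(t_ix_i,t_i)$, and take $s_i=1/t_i$. Direct substitution gives
$$d(x_1,t_1)\,a(j_1,j_2)=-t_2\langle\nu_1,w_2-w_1\rangle .$$
By (10), $p$ is $0$-positive. By Theorem 1 with $m=n$, it is a uniform limit on $K\times\{1\}$ of smooth fields $q$ with $E(q)>0$. By (2), the operators $q(\cdot,1)$ satisfy (i), and so do their multiples by smooth positive functions.

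Next we choose the multiplier. For each $x\in K$ there is $\lambda>0$ such that
$$\lambda\langle v(x),y-x\rangle<f(x,y)+\varepsilon\qquad\text{for all }y\in K'. \tag{11}$$
If $u(x)\in S$, the right side has a positive minimum, and any small $\lambda$ works. Otherwise take $\lambda_x$, and use (8) together with $\langle v(x),y-x\rangle=\langle v(x),y-u(x)\rangle-\rho$. Inequality (11) persists for nearby $x$ and is convex in $\lambda$. A partition of unity therefore gives a continuous positive $\lambda(\cdot)$ such that $\lambda v$ satisfies (ii).

If $f(y,x)\ge\varepsilon$, then $f(y,u(x))>0$, so $u(x)\notin S$ and $f(u(x),y)<0$. By (8), $\langle v(x),y-x\rangle<-\rho$. Thus $\lambda v$ also satisfies (iii).

Properties (ii) and (iii) are open for uniform convergence on $K$, and (i) is open for $C^1$ convergence. Approximate $\lambda v=\lambda\,d(\cdot,1)\,p(\cdot,1)$ uniformly by a smooth positive multiple of some $q(\cdot,1)$, and approximate the latter in $C^1$ by a polynomial $G$. Then (i)–(iii) hold.

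Finally, by (i) and compactness, there is $\gamma>0$ such that $\langle G'(x)h,h\rangle\ge\gamma$ whenever $x\in K$, $|h|=1$ and $|\langle G(x),h\rangle|\le\gamma$. So if $\langle G(x),h\rangle\ge0$, then $\langle G(x+sh),h\rangle\ge\gamma\min\{s,1\}$ for all $s\ge0$ with $x+sh\in K$. As $K$ is bounded, $G$ is strongly pseudomonotone. ∎

**Theorem 2.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $F:K\to\mathbb R^n$ be continuous and pseudomonotone. Then $F$ is a uniform limit on $K$ of polynomial operators which are strongly pseudomonotone on $K$.*

*Proof.* The component of $F$ orthogonal to the affine hull of $K$ plays no role in pseudomonotonicity, and can be approximated by arbitrary polynomials. So we may assume that $0\in\operatorname{int}K$.

For $\alpha\in(0,1)$, the operator $F_\alpha(x)=F(\alpha x)$ is pseudomonotone on $K'=K/\alpha$, and $K\subset\operatorname{int}K'$. Apply Proposition 8 to $\langle F_\alpha(x),y-x\rangle$. Item (ii) gives $|G-F_\alpha|\le\varepsilon/\operatorname{dist}(K,\partial K')$ on $K$. Let $\varepsilon\to0$ and then $\alpha\to1$. ∎

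**Theorem 3.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $f$ satisfy P1, P2′, P3 and P4\*. Then $f$ is a uniform limit on $K\times K$ of bifunctions $g$ which satisfy P1, P2′, P3, P4\* and P4•, and for which EP$(g,K)$ has a unique solution.*

*Proof.* Working in the affine hull, assume that $0\in\operatorname{int}K$. Replacing $f$ by $f(\alpha x,\alpha y)$ with $\alpha<1$ close to $1$, we may assume the hypotheses of Proposition 8. Take $G$ from that proposition and put
$$g(x,y)=\max\{\langle G(x),y-x\rangle,\ f(x,y)-\varepsilon\}.$$
Clearly $g$ satisfies P1, P2′ and P3, and $|g-f|\le\varepsilon$ by item (ii).

If $x\ne y$, the values $g(x,y)$ and $g(y,x)$ cannot both be nonnegative. Strong pseudomonotonicity of $G$ excludes this for the two first terms, P4\* excludes it for the two second terms, and item (iii) excludes the mixed cases. This proves P4\* and the uniqueness of the solution, which exists by [7].

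Near the diagonal $g(x,y)=\langle G(x),y-x\rangle$, and there P4• holds because $G$ is Lipschitz on $K$. Away from the diagonal it holds for large $\theta$, because $g$ is bounded. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, let $g$ be as in that theorem, with $|g-f|\le\varepsilon$. From any starting point, the proximal point method of [9] applied to EP$(g,K)$ converges to a point $x_\varepsilon$ with $f(x_\varepsilon,\cdot)\ge-\varepsilon$ on $K$. The cluster points of $x_\varepsilon$ as $\varepsilon\to0$ solve EP$(f,K)$.*

*Proof.* By [9, Corollary 1(i)], in finite dimension the method converges to a solution of every solvable problem satisfying P1, P2′, P3, P4\* and P4•. The rest follows from $|g-f|\le\varepsilon$ and P2′. ∎

We end with two remarks. First, Theorem 2 gives a counterpart, without transitivity and on compact sets of prices, of the approximation theorems in [10] and [13]. Let $K$ be a compact convex set of positive price vectors, and let $h$ be a continuous, strictly positive demand function on $K$ which satisfies $\langle x,h(x)\rangle=1$ and the weak axiom of revealed preference. Then $-h$ is pseudomonotone. If $G$ approximates $-h$ as in Theorem 2, the rational functions $G(x)/\langle G(x),x\rangle$ approximate $h$ and have the same properties.

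Second, the proof uses finite dimensionality both in the induction and through compactness. It gives no explicit bound on the degree of $G$, or on the constant $\theta$ in P4•, in terms of $\varepsilon$.

## References

[1] Bony, J.-M. Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Annales de l'Institut Fourier* **19** (1969) 277-304.

[2] Citti, G., Manfredini, M., Pinamonti, A., Serra Cassano, F. Smooth approximation for intrinsic Lipschitz functions in the Heisenberg group. *Calculus of Variations and Partial Differential Equations* **49** (2014) 1279-1308.

[3] Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R. *Nonsmooth Analysis and Control Theory*. Springer, New York (1998).

[4] Constantin, P., E, W., Titi, E.S. Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics* **165** (1994) 207-209.

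[5] Crouzeix, J.-P., Ferland, J.A. Criteria for differentiable generalized monotone maps. *Mathematical Programming* **75** (1996) 399-406.

[6] Eliashberg, Y., Mishachev, N. *Introduction to the h-Principle*. American Mathematical Society, Providence (2002).

[7] Fan, K. A minimax inequality and applications. In *Inequalities III* (O. Shisha, editor). Academic Press, New York (1972) 103-113.

[8] Gruntkowska, K., Li, H., Rane, A., Richtárik, P. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. Preprint (2025).

[9] Iusem, A.N., Sosa, W. A proximal point method for equilibrium problems in Hilbert spaces. Preprint (2007).

[10] Kannai, Y. Approximation of convex preferences. *Journal of Mathematical Economics* **1** (1974) 101-106.

[11] Karamardian, S., Schaible, S., Crouzeix, J.-P. Characterizations of generalized monotone maps. *Journal of Optimization Theory and Applications* **76** (1993) 399-413.

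[12] Liverani, C., Wojtkowski, M.P. Ergodicity in Hamiltonian systems. *Dynamics Reported* **4** (1995) 130-202.

[13] Mas-Colell, A. Continuous and smooth consumers: approximation theorems. *Journal of Economic Theory* **8** (1974) 305-336.

[14] Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* **29** (1962) 341-346.

[15] Vittone, D. Lipschitz graphs and currents in Heisenberg groups. *Forum of Mathematics, Sigma* **10** (2022) e6.
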